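\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\uQ}{\underline{\mathcal{Q}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title[Complexity limits of regularized DDP]{Complexity limits of Regularized Dual Dynamic Programming with averaged prox-centers or small penalizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound what can be gained by tuning DDP-REG, the variant of Dual Dynamic Programming that adds a proximal term in the forward pass. Consider deterministic convex $T$-stage problems of unrestricted dimension, with $L$-Lipschitz costs and cuts, state sets of diameter at most $D$, and feasible recourse near these sets. When the prox-centers are linear combinations of earlier trial points, the best worst-case gap after $K$ iterations is $LD\,K^{-1/(2T-2)}$, up to a factor $O(T)$ on either side. The lower bound holds for all weights, penalizations, and subgradients, even if they are chosen with knowledge of the solution. The upper bound uses the previous trial point and large penalizations fixed in advance. For arbitrary prox-centers in the state sets, we construct a $T$-stage linear program of polynomial size, with states in $[0,1]^T$ and integer data of polynomial magnitude, on which penalizations at most $1$ leave the first $2^{T-1}$ iterates unchanged and far from optimal. For penalizations at most $1/k^2$ at iteration $k$, three stages and $n$ state variables can force $2^{\sqrt n}$ iterations. The lower bounds also apply to the stochastic method SDDP-REG.
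\end{abstract}

\maketitle

Dual Dynamic Programming (DDP) and its stochastic version SDDP \cite{pereira} approximate the recourse functions of a multistage problem by cuts computed at trial points. To stabilize these points, Asamov and Powell \cite{asamov} penalized their distance to those of the previous iteration. Guigues, Lejeune, and Tekaya \cite{glt} extended the idea to convex nonlinear problems with the algorithms DDP-REG and SDDP-REG. They proved convergence for arbitrary prox-centers and vanishing penalizations. For practical use they proposed weighted averages of earlier trial points, with penalizations $\rho^k$ or $1/k^2$, and they observed speed-ups of up to 184 on deterministic instances. Their conclusion asks for a regularization with provably better complexity than the standard method.

The complexity results known to us concern methods without such prox-centers. The upper bounds of Lan \cite{lan}, Zhang and Sun \cite{zhangsun}, and Lecl\`ere \cite{leclere} are exponential in the state dimension, and \cite{zhangsun} has a lower bound of this type for stochastic problems. Barros, Guigues, Liang, and Monteiro \cite{bglm} removed the dependence on the dimension. They apply DDP to a penalized, strongly convex perturbation of the problem, and need $O\big((T^2D^4/\varepsilon^4)^{2^{T-1}-1}\log(1/\varepsilon)\big)$ iterations to reach accuracy $\varepsilon$; see \cite{bg} for stochastic strongly convex problems. We know of no lower bound that covers the tuning freedom of DDP-REG. This leaves three questions:
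\begin{itemize}
\item[a)] How fast can the method be with the best weights and the best penalizations?
\item[b)] Do weighted averages give a better worst-case rate than the previous trial point?
\item[c)] With the penalizations used in \cite{glt}, can any choice of prox-centers make the method polynomial?
\end{itemize}
We answer them for deterministic problems with $L$-Lipschitz costs and cuts, state sets of diameter at most $D$, and feasible recourse near these sets.
\begin{itemize}
\item[a)] \textbf{A lower bound for all weights and penalizations.} Suppose that the prox-centers lie in the linear span of the earlier trial points. There is a linear problem on which every run needs at least
\[
\Big(\frac{LD}{10(T-1)\varepsilon}\Big)^{2(T-1)}
\]
iterations to reduce the gap to $\varepsilon$ (Theorem \ref{thm:lower} and Corollary \ref{cor:rate}). The penalizations may be adaptive and need not vanish. As usual for dimension-free lower bounds, the dimension grows with the number of iterations.

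\item[b)] \textbf{The exponent is sharp.} With the previous trial point as prox-center and an explicit schedule of large penalizations, $\lceil(6(T-1)LD/\varepsilon)^{2(T-1)}\rceil$ iterations suffice (Theorem \ref{thm:upper}). General weights therefore cannot improve the exponent. This exponent is linear in $T$, whereas the one obtained in \cite{bglm}, under different assumptions, is exponential in $T$.

\item[c)] \textbf{Small examples for arbitrary prox-centers.} We construct linear problems of polynomial size, with states in the unit cube and polynomially bounded coefficients, on which DDP-REG repeats the steps of DDP wherever the prox-centers are placed in the cube (Theorem \ref{thm:counter}). Penalizations at most $1$ lead to $2^{T-1}$ poor iterates in dimension $T$. For fixed $T\ge3$, penalizations at most $k^{-2/(T-2)}$ lead to $2^{\sqrt n}$ poor iterates in dimension $n$, for infinitely many $n$.
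\end{itemize}
SDDP-REG reduces to DDP-REG when there is one scenario, so both lower bounds apply to it.

Several ingredients are classical. Revealing one coordinate per iteration is a standard device for first-order lower bounds \cite{ny,nesterov}, and our coordinates in a) are those of a Fenwick tree \cite{fenwick}. The schedule in b) nests proximal subgradient loops, as in the dynamic stochastic approximation method of Lan and Zhou \cite{lanzhou}, where the exponent $2(T-1)$ appears for stochastic problems. The examples in c) are in the tradition of \cite{kleeminty} and of Nemirovski's example for Kelley's method \cite[Section 3.3]{nesterov}. The latter relies on an unfavorable choice among several minimizers. Here the minimizers have to be unique, and sharp enough to resist the proximal term.

Section \ref{sec:setting} fixes the problem class and recalls the algorithm. Questions a) and b) are treated in Section \ref{sec:span}, and question c) in Section \ref{sec:small}. The upper bound is proved in the Appendix.

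Our notation is the following:
\par - $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell_1$ norm.
\par - $z_+=\max\{z,0\}$.
\par - The letter $t$ indexes stages and $k$ indexes iterations.

\section{Regularized dual dynamic programming: Problem class and algorithm}\label{sec:setting}

\subsection{Problem formulation and assumptions}

Given $x_0$ and $T\ge2$, we study
\begin{equation}\label{eq:problem}
v^*=\min\Big\{F(x)=\sum_{t=1}^Tf_t(x_{t-1},x_t)\;:\;x_t\in X_t(x_{t-1}),\ t=1,\dots,T\Big\},
\end{equation}
where $X_t(x)=\{y\in\cX_t: A_ty+B_tx=b_t,\ g_t(x,y)\le0\}$. A feasible point $(x_1,\dots,x_T)$ is called a trajectory. The recourse functions are $\cQ_{T+1}\equiv0$ and
\[
\cQ_t(x)=\min\{f_t(x,y)+\cQ_{t+1}(y):y\in X_t(x)\}.
\]
Put $\cX_0=\{x_0\}$ and let $L,D>0$. We assume:
\par (H0) there is $\varepsilon_0>0$ such that, for every $t$,
\begin{itemize}
\item[(a)] $\cX_t\subset\R^n$ is a nonempty compact convex set of diameter at most $D$;
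\item[(b)] $f_t$ is convex and $L$-Lipschitz on $\R^n\times\R^n$, and the components of $g_t$ are finite and convex;
\item[(c)] $X_t(x)\neq\emptyset$ whenever $x$ is within distance $\varepsilon_0$ of $\cX_{t-1}$.
\end{itemize}

\subsection{Algorithm}

We recall the method of \cite{glt}. Given an approximation $\cQ_{t+1}^k$ of $\cQ_{t+1}$, write
\[
\uQ_t^k(x)=\min\{f_t(x,y)+\cQ_{t+1}^k(y):y\in X_t(x)\},\qquad x\in\R^n.
\]
This function is convex and finite near $\cX_{t-1}$. Its subgradients are those of a function on $\R^n$.

\medskip
\noindent\textbf{DDP-REG.}
\begin{itemize}
\item[Step 1)] \textbf{Initialization.} Take finite constants $\cQ_t^0$ with $\cQ_t^0\le\cQ_t$ on $\cX_{t-1}$, for $2\le t\le T$. Put $\cQ_{T+1}^k\equiv0$ and $x_0^k=x_0$ for all $k$, and start with $k=1$.
\item[Step 2)] \textbf{Forward pass.} For $t=1,\dots,T$, choose a prox-center $x_t^{P,k}\in\cX_t$ and a penalization $\lambda_{t,k}\ge0$, with $\lambda_{t,k}=0$ if $t=T$ or $k=1$. Let $x_t^k$ be a minimizer over $y\in X_t(x_{t-1}^k)$ of
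\[
f_t(x_{t-1}^k,y)+\cQ_{t+1}^{k-1}(y)+\lambda_{t,k}\|y-x_t^{P,k}\|^2 .
\]
\item[Step 3)] \textbf{Backward pass.} For $t=T,\dots,2$, choose $\beta_t^k\in\partial\uQ_t^k(x_{t-1}^k)$ and put
\[
\cC_t^k(x)=\uQ_t^k(x_{t-1}^k)+\langle\beta_t^k,x-x_{t-1}^k\rangle,\qquad \cQ_t^k=\max\{\cQ_t^{k-1},\cC_t^k\}.
\]
\item[Step 4)] Increase $k$ by one and return to Step 2).
\end{itemize}
A \emph{run} is any sequence of prox-centers, penalizations, minimizers, and subgradients allowed by these steps. DDP is the case $\lambda_{t,k}\equiv0$. With $x^k=(x_1^k,\dots,x_T^k)$, the gap after $K$ iterations is
\[
\Gap(K)=\min_{k\le K}F(x^k)-\uQ_1^K(x_0).
\]
It is nonincreasing in $K$, and $\uQ_1^K(x_0)\le v^*$.

The slopes of the cuts are shown to be bounded in \cite{glt}. We take $L$ to be a bound for them as well:
\par (H1) in every run, $\|\beta_t^k\|\le L$ for all $t$ and $k$.

Without coupling constraints, that is, when $X_t(x)=\cX_t$, (H1) follows from (H0). We denote by $\cP_T(L,D)$ the class of $T$-stage problems, of any dimension and given with their initial constants, that satisfy (H0) and (H1). All our examples also satisfy the assumptions on the problem made in \cite{glt}.

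\subsection{On the prox-centers and penalizations}

If the prox-centers form an optimal trajectory and the penalizations are large, then $x^2$ is already nearly optimal. A lower bound on the error of the trial points in all runs must therefore restrict one of the two. Section \ref{sec:small} restricts the penalizations. Section \ref{sec:span} restricts the prox-centers by the condition
\begin{equation}\tag{S}
x_t^{P,k}\in\mathrm{span}\{x_s^i:1\le s\le T,\ 1\le i<k\}\qquad(t<T,\ k\ge2).
\end{equation}
It covers the weighted averages of \cite{glt}, any incumbent chosen among the trial points, and extrapolations of trial points.

\section{Prox-centers built from the trial points: The optimal rate}\label{sec:span}

\subsection{A problem that is hard for all weights and penalizations}

In the following problem, a unit mass is distributed over $N$ sites arranged on a line. Each stage refines the distribution chosen at the previous stage. The mass should go to the last site, but a cut can only move it one site further. The coordinates are chosen so that the states and the cuts both have small Euclidean norm.

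Fix an integer $m\ge2$ and put
\[
d=T-1,\qquad N=m^d,\qquad n=N-1,\qquad\delta=\frac1{20dN}.
\]
For $0\le t\le d$, let $h_t=m^{d-t}$ and $G_t=\{0,h_t,2h_t,\dots,N\}$. A point $j\in G_t\setminus G_{t-1}$ is called \emph{new at stage} $t$, and its two neighbors in $G_{t-1}$ are denoted by $j^-<j<j^+$. For $y=(y(1),\dots,y(n))\in\R^n$ define
\[
S_0(y)=1,\qquad S_N(y)=0,\qquad S_j(y)=y(j)+S_{j^+}(y)\quad(1\le j\le n).
\]
One should think of $S_j$ as the mass to the right of $j$. For each $t$, the variables $S_j$ with $j\in G_t\setminus\{0,N\}$ are an invertible linear transform of the coordinates with the same indices. Each of them is a sum of at most $d$ distinct coordinates, so
\begin{equation}\label{eq:Slip}
|S_j(y)-S_j(y')|\le\sqrt d\,\|y-y'\|.
\end{equation}

For $1\le t\le d$, let $\cX_t$ be the set of $y$ such that $y(j)=0$ for $j\notin G_t$ and, for all $a\in G_t\setminus\{N\}$,
\begin{equation}\label{eq:masses}
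S_a(y)-S_{a+h_t}(y)\ge
\begin{cases}-t\delta&\text{if }a\in G_{t-1},\\0&\text{otherwise.}\end{cases}
\end{equation}
The left-hand side is the mass of the cell $[a,a+h_t]$. The slack $t\delta$ is there to ensure (H0)-(c). The only coupling constraints say that earlier decisions are kept:
\[
X_t(x)=\{y\in\cX_t:\ y(j)=x(j)\text{ for }j\in G_{t-1}\setminus\{0,N\}\}.
\]
Thus a vector $y$ supported on $G_t$ belongs to $X_t(x)$ if and only if $S_j(y)=S_j(x)$ on $G_{t-1}$ and, for all consecutive $a<b$ in $G_{t-1}$,
\begin{equation}\label{eq:chain}
S_a(x)+t\delta\ \ge\ S_{a+h_t}(y)\ \ge\ \cdots\ \ge\ S_{b-h_t}(y)\ \ge\ S_b(x).
\end{equation}
Finally, let $X_T(x)=\cX_T=\{0\}$, $\cQ_t^0\equiv0$, and
\begin{equation}\label{eq:treecosts}
\begin{aligned}
f_t(x,y)&=\delta\sum_{j\in G_t\setminus G_{t-1}}S_j(y)\qquad(1\le t\le d),\\
f_T(x,y)&=\max\Big\{\tfrac12,\ \max_{1\le j\le n}\big(1-\delta j-S_j(x)\big)\Big\}.
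\end{aligned}
\end{equation}

Let $O_t$ be the open set of those $x$ for which $S_a(x)+t\delta>S_b(x)$ for all consecutive $a<b$ in $G_{t-1}$. It contains $\cX_{t-1}$, and $X_t(x)\ne\emptyset$ on it by \eqref{eq:chain}. The function $\uQ_t^k$ depends only on $(S_j)_{j\in G_{t-1}}$. Hence so do $\cC_t^k$ and $\cQ_t^k$, and we regard all three as functions of these variables.

\begin{lemma}\label{lem:transfer}
Let $2\le t\le d$ and $k\ge1$.
\begin{itemize}
\item[(a)] If $\cQ_{t+1}^k$ is $M$-Lipschitz for the maximum norm in the variables $S_j$, then $\cC_t^k$ is $(M+\delta|G_t\setminus G_{t-1}|)$-Lipschitz for that norm.
\item[(b)] If $\cQ_{t+1}^k$ is nondecreasing in every $S_j$ with $j>k$, then so is $\cC_t^k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x,x'\in O_t$, and let $y$ attain the minimum that defines $\uQ_t^k(x)$. Define $y'$, supported on $G_t$, as follows. On $G_{t-1}$ put $S_j(y')=S_j(x')$. For new $j$, let $S_j(y')$ be the projection of $S_j(y)$ onto the interval
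\[
[\,S_{j^+}(x'),\ S_{j^-}(x')+t\delta\,].
\]
Projection onto an interval preserves order, so $y'\in X_t(x')$ by \eqref{eq:chain}.

For new $j$, the number $S_j(y)$ lies in the corresponding interval for $x$. Therefore
\[
\max_{j\in G_t}|S_j(y')-S_j(y)|\le\max_{j\in G_{t-1}}|S_j(x')-S_j(x)|.
\]
Using $y'$ as a feasible point for $\uQ_t^k(x')$, and then exchanging $x$ and $x'$, we obtain the Lipschitz bound of (a) for $\uQ_t^k$ on $O_t$.

For (b), suppose that $S_j(x')\le S_j(x)$ on $G_{t-1}$, with equality for $j\le k$. The lower ends of the intervals do not increase, so $S_j(y')\le S_j(y)$ on $G_t$. For new $j\le k$ we have $j^-<k$, so the upper end is unchanged and $S_j(y')=S_j(y)$. Since $f_t$ is nondecreasing in all $S_j$, it follows that $\uQ_t^k(x')\le\uQ_t^k(x)$.

Both properties pass to every subgradient at a point of the open set $O_t$, in particular at $x_{t-1}^k$.
\end{proof}

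\begin{lemma}\label{lem:class}
The problem belongs to $\cP_T(L,D)$ with $L=1.05\sqrt d$ and $D=1.05\sqrt{2dm}$. Every trajectory satisfies $\sum_{t\le d}f_t\ge-0.01$.
\end{lemma}

\begin{proof}
The masses in \eqref{eq:masses} sum to $1$, and their lower bounds sum to at least $-Nd\delta=-0.05$. So $S_j\ge-0.05$ on $\cX_t$ for $j\in G_t$. Any sum of the costs $f_1,\dots,f_d$ along a trajectory is then at least $-0.05N\delta\ge-0.01$. The same estimate and $f_T\ge1/2$ show that $\cQ_t\ge0$ on $\cX_{t-1}$.

For $j\in G_t\setminus\{0,N\}$, the coordinate $y(j)$ is the total mass of the cells between $j$ and $j^+$. A given cell contributes to at most $m-1$ of the coordinates that are new at any one stage. Hence $\cX_t$ is a translate of $\sigma$ times the convex hull of some $0$--$1$ vectors with at most $d(m-1)$ ones each, where $1\le\sigma\le1.05$. This gives the bound on the diameter.

Assumption (H0)-(b) follows from \eqref{eq:Slip}. Assumption (H0)-(c) holds because the compact set $\cX_{t-1}$ lies in $O_t$. Finally, $\uQ_T^k=f_T(\cdot,0)$ is $1$-Lipschitz for the maximum norm in the variables $S_j$. By Lemma \ref{lem:transfer}(a) and backward induction, all cuts are $(1+N\delta)$-Lipschitz for that norm. Now (H1) follows from \eqref{eq:Slip}.
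\end{proof}

\begin{theorem}[Lower bound for all weights and penalizations]\label{thm:lower}
Let $T\ge2$ and $m\ge2$ be integers and let $L,D>0$. There is a problem in $\cP_T(L,D)$ of dimension $m^{T-1}-1$, with polyhedral data and linear coupling constraints, such that every run of DDP-REG that satisfies {\rm(S)} has
\[
f_1(x_0,x_1^k)+\cQ_2(x_1^k)-v^*\ge\varepsilon
\qquad\text{and}\qquad
v^*-\uQ_1^k(x_0)\ge\varepsilon
\]
for all $1\le k\le m^{T-1}/2$, where $\varepsilon=LD/(5(T-1)\sqrt m)$.
\end{theorem}

The first inequality says that the first-stage decisions themselves are poor, so no change of stopping test can help.

\begin{proof}
Rescaling the states and the costs maps runs to runs and preserves (S). We may therefore use the problem above with the constants of Lemma \ref{lem:class}, for which $\varepsilon<1/3$. We show by induction on $k=1,\dots,n$ that
\begin{itemize}
\item[(i)] $x_t^k(j)=0$ for all $t\ge1$ and all $j\ge k$;
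\item[(ii)] $\cC_T^k$ is a convex combination of the functions $1-\delta j-S_j$ with $1\le j\le k$;
\item[(iii)] every $\cQ_t^k$ is nondecreasing in each $S_j$ with $j>k$.
\end{itemize}
Statement (iii) also holds for $k=0$. Assume the statements for all earlier iterations.

We prove (i) by induction on $t\le d$; it is trivial for $t=T$. By (S), the prox-center vanishes at all indices $j\ge k$. Put $y=x_t^k$. The coordinates of $y$ that are copied from $x_{t-1}^k$ also vanish at these indices. Let $y'$ be obtained from $y$ by setting $y(j)$ to zero for all new $j\ge k$. Among the variables $(S_j)_{j\in G_t}$, this only lowers those with $j$ new and $j\ge k$, to the lower end $S_{j^+}(x_{t-1}^k)$ of their chain \eqref{eq:chain}. So $y'$ is feasible. By (iii), $\cQ_{t+1}^{k-1}(y')\le\cQ_{t+1}^{k-1}(y)$. Also, $y'$ is at least as close to the prox-center as $y$. If $y'\ne y$, then $f_t$ is strictly smaller at $y'$, which contradicts the optimality of $y$. This proves (i), whatever the value of $\lambda_{t,k}$.

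By (i), $S_j(x_d^k)=0$ for $j\ge k$. At $x_d^k$, the piece $j=k$ of $f_T$ has value $1-\delta k$. This exceeds $1/2$ and the values of all pieces $j>k$, which proves (ii). In particular $\cC_T^k$ does not depend on $S_j$ for $j>k$. Statement (iii) follows by backward induction on $t$, using Lemma \ref{lem:transfer}(b) and (iii) for $k-1$.

Let $\hat x$ be the trajectory with $S_j(\hat x_t)=1$ for all $j\in G_t\setminus\{N\}$ and $t\le d$. Its first $d$ costs are nonnegative and sum to $n\delta\le0.05$, and its last cost is $1/2$. With Lemma \ref{lem:class}, this gives
\[
0.49\le v^*\le0.55 .
\]

Let $k\le N/2$. The index $j=N-h_1$ lies in $G_1$ and is at least $k$, so $S_j(x_1^k)=0$. Every trajectory that starts with $x_1^k$ keeps this value of $S_j$, and its cost is therefore at least $1-N\delta-0.01\ge0.94$. This proves the first inequality.

By (ii), $\cQ_T^k(\hat x_d)=0$. For $i\le k$ and $2\le t\le d$ we have
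\[
\cC_t^i(\hat x_{t-1})\le\uQ_t^i(\hat x_{t-1})\le f_t(\hat x_{t-1},\hat x_t)+\cQ_{t+1}^k(\hat x_t).
\]
The right-hand side is nonnegative, so it also bounds $\cQ_t^k(\hat x_{t-1})$. Backward induction gives $\uQ_1^k(x_0)\le0.05$, which proves the second inequality.
\end{proof}

\subsection{A matching choice of penalizations}

The schedule below holds stage $t$ almost still while the later stages work on the problem that it has passed to them.

\begin{theorem}[Upper bound with the previous trial point]\label{thm:upper}
Consider a problem in $\cP_T(L,D)$ and an integer $m\ge1$. Put
\[
\kappa=\max\Big\{1,\frac D{\varepsilon_0}\Big\},\qquad
\lambda=\frac{L\sqrt m}{2D},\qquad
\Lambda=250\,T^2(\kappa m)^{2T}\frac LD .
\]
For $t<T$ and $k\ge2$, take $x_t^{P,k}=x_t^{k-1}$, and take $\lambda_{t,k}=\lambda$ if $m^{T-1-t}$ divides $k-1$ and $\lambda_{t,k}=\Lambda$ otherwise. Then every run satisfies
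\[
\Gap(m^{T-1})\le\frac{4(T-1)LD}{\sqrt m}.
\]
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{corollary}[Optimal dimension-free rate]\label{cor:rate}
For all $T\ge2$ and $K\ge1$,
\[
\frac{LD}{10(T-1)}\,K^{-\frac1{2T-2}}
\ \le\ \sup_{\cP_T(L,D)}\ \inf_{\text{\rm runs with (S)}}\Gap(K)
\ \le\ 6(T-1)LD\,K^{-\frac1{2T-2}}.
\]
\end{corollary}

\begin{proof}
Let $d=T-1$. Apply Theorem \ref{thm:lower} with $m=\lceil(2K)^{1/d}\rceil\le4K^{1/d}$, and Theorem \ref{thm:upper} with $m=\lfloor K^{1/d}\rfloor\ge K^{1/d}/2$.
\end{proof}

\begin{remark}
The difficulty in Theorem \ref{thm:lower} comes from the decomposition into stages. The total cost is a function of $x_{T-1}$, so merging the first $T-1$ stages gives an equivalent problem in $\cP_2(L,D)$. By Theorem \ref{thm:upper}, DDP-REG brings its gap below the same $\varepsilon$ in $400(T-1)^2m+1$ iterations. The $T$-stage formulation needs more than $m^{T-1}/2$.
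\end{remark}

\section{Arbitrary prox-centers with bounded or vanishing penalizations}\label{sec:small}

\subsection{A family of small linear problems}

We now allow any prox-centers in $\cX_t$. The first stage will count in binary. Counting requires the prices of the digits to decrease geometrically, and a proximal term would overwhelm the cheap digits. To avoid this, the first stage buys all digits of a counter at the same unit price, but in geometrically decreasing amounts. The later stages amplify these amounts to unit size. To handle vanishing penalizations, we run $J$ counters of increasing length one after the other. Each is kept at rest by a gate variable until its turn comes.

Fix $T\ge3$ and $J\ge1$. For $j=1,\dots,J$, put
\[
n_j=j(T-2)+1,\qquad\omega_j=4^{1-j},
\]
and let
\[
n=\sum_{j=1}^J(n_j+1),\qquad K=\sum_{j=1}^J2^{n_j},\qquad c=9n^2 .
\]
The coordinates of $y\in\R^n$ are written $y_{j,s}$, with $1\le j\le J$ and $0\le s\le n_j$. We call $y_{j,0}$ the gate of block $j$, and the other coordinates its digits. For $1\le t\le T-1$, the amplification that remains after stage $t$ is
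\[
a^t_{j,s}=4^{(s-1-j(t-1))_+}.
\]
It is nondecreasing in $s$ and nonincreasing in $t$. Moreover $a^t_{j,0}=a^{T-1}_{j,s}=1$, $a^{t-1}_{j,s}/a^t_{j,s}\le4^j$, and $a^1_{j,s}=4^{s-1}$ for $s\ge1$.

A \emph{task} is a pair $(j,Z)$ where either $Z=\{0\}$ (a gate task) or $Z$ is a nonempty subset of $\{1,\dots,n_j\}$. Its support is $\{j\}\times Z$. Define
\[
\ell^t_{j,Z}(y)=1-\sum_{s\in Z}a^t_{j,s}y_{j,s},\qquad
\gamma_{j,Z}=c+(J-j)n+\begin{cases}n&\text{if }Z=\{0\},\\|Z|&\text{otherwise.}\end{cases}
\]
There are no coupling constraints. We take $\cX_t=[0,1]^n$ for $1\le t<T$, $\cX_T=\{0\}$, and $\cQ_t^0\equiv0$. The costs, with $2\le t\le T-1$ in the second line, are
\begin{equation}\label{eq:countercosts}
\begin{aligned}
f_1(x,y)&=\sum_{j=1}^J\Big(3n\max_{s\ge0}y_{j,s}+6\omega_j\sum_{s\ge1}y_{j,s}\Big),\\
f_t(x,y)&=c\max\Big\{0,\ \max_{j,\,s\ge0}(y_{j,s}-x_{j,0}),\ \max_{j,\,s\ge1}\omega_j\Big(y_{j,s}-\frac{a^{t-1}_{j,s}}{a^t_{j,s}}x_{j,s}\Big)\Big\},\\
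f_T(x,y)&=\max\Big\{0,\ \max_{(j,Z)}\gamma_{j,Z}\,\ell^{T-1}_{j,Z}(x)\Big\}.
\end{aligned}
\end{equation}

These costs are nonnegative on the state sets. Their Lipschitz constants are at most $9n^{3/2}$, $5c$, and $2c\sqrt n$, respectively. Since $n\ge3$, the problem belongs to $\cP_T(L,D)$ with
\[
L=27n^{5/2},\qquad D=\sqrt n .
\]

Each cost has a linear programming representation with $O(n^2)$ auxiliary variables and constraints. For $f_T$, group the tasks other than gate tasks by $j$ and $r=|Z|$, and use the identity (see \cite{ogryczak})
\[
\min_{|Z|=r}\sum_{s\in Z}x_{j,s}=\max_{z\in\R}\Big\{rz-\sum_{s=1}^{n_j}(z-x_{j,s})_+\Big\}.
\]
The auxiliary variables only serve to evaluate the costs and do not enter the proximal term.

\subsection{Analysis of DDP-REG on these problems}

We list the $K$ tasks block by block, for $j=1,\dots,J$. Block $j$ starts with its gate task. It continues with the sets of positions of the zeros in the $n_j$-digit binary expansions of $0,1,\dots,2^{n_j}-2$, position $1$ being the most significant. Let $(j(k),Z(k))$ be the $k$-th task.

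We attach to it a pattern $b^k\in\{0,1\}^n$. The blocks before $j(k)$ consist of ones, and the blocks after $j(k)$ consist of zeros. For a gate task, block $j(k)$ consists of zeros. For any other task, it has zeros exactly on $Z(k)$.

\begin{lemma}\label{lem:order}
Let $1\le k\le K$ and $b=b^k$.
\begin{itemize}
\item[(a)] The pattern $b$ has a one in the support of every task before the $k$-th.
\item[(b)] If $b_{i,s}=1$, then the task $(i,Z_{i,s})$ comes before the $k$-th, where
\[
Z_{i,s}=\{s\}\cup\{r:1\le r<s,\ b_{i,r}=0\}.
\]
\item[(c)] Among the tasks on whose support $b$ vanishes, the $k$-th has strictly the largest coefficient $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Statements (a) and (b) are clear for gate tasks and for blocks before $j(k)$. In block $j(k)$, a smaller number has a zero at the first position where it differs from the current number, and the current number has a one there. This gives (a). For (b), the set $Z_{i,s}$ is the zero set of the smaller number with digits $(b_{i,1},\dots,b_{i,s-1},0,1,\dots,1)$.

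For (c), we have $1\le|Z|<n$ for every task. So later blocks have smaller coefficients, and the gate task has the largest coefficient in its block. If the $k$-th task is not a gate task, the competing sets in its block are the proper subsets of $Z(k)$.
\end{proof}

\begin{theorem}[Lower bound for all prox-centers]\label{thm:counter}
Consider any run of DDP-REG on problem \eqref{eq:countercosts} with prox-centers in $\cX_t$ and with $\lambda_{t,k}\le\omega_{j(k)}$ for all $t$ and all $k\le K$. During the first $K$ iterations, all minimizers of the forward passes and all subgradients of the backward passes are unique, and they coincide with those of DDP. Moreover,
\[
F(x^k)-v^*\ge6n^2\ge\frac{LD}{5n},\qquad k=1,\dots,K.
\]
\end{theorem}

\begin{proof}
For a task $(j,Z)$, let $W^t_{j,Z}=\sum_{s\in Z}a^t_{j,s}$. Let $w_{j,Z}=1$ for a gate task and $w_{j,Z}=\omega_j$ otherwise. We prove by induction on $k$ that, with $(j,Z)$ the $k$-th task and $b=b^k$,
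\begin{gather}
x_t^k=\bar x_t:=(b_{i,s}/a^t_{i,s})_{i,s}\qquad(1\le t\le T-1),\label{eq:points}\\
\cC_T^k=\gamma_{j,Z}\,\ell^{T-1}_{j,Z},\qquad
\cC_t^k=\frac{c\,w_{j,Z}}{W^t_{j,Z}}\,\ell^{t-1}_{j,Z}\qquad(2\le t\le T-1).\label{eq:cuts}
\end{gather}
The numbers $W^t_{j,Z}\ge1$ are nonincreasing in $t$, $\gamma_{j,Z}\ge c$, and all approximations are nonnegative. So the formula for $\cC_{t+1}^k$ implies
\begin{equation}\label{eq:model}
\cQ_{t+1}^{k'}\ge\frac{c\,w_{j,Z}}{W^t_{j,Z}}\,\ell^t_{j,Z}\qquad(k'\ge k,\ 1\le t\le T-1).
\end{equation}
Assume \eqref{eq:points} and \eqref{eq:cuts} for all earlier iterations.

\smallskip
\emph{Forward pass.} Let $t\le T-1$ and suppose that $x_{t-1}^k=\bar x_{t-1}$, where $\bar x_0=x_0$. By Lemma \ref{lem:order}(a), $\cQ_{t+1}^{k-1}(\bar x_t)=0$. For $y\in[0,1]^n$, put
\[
e=y-\bar x_t,\qquad H=\cQ_{t+1}^{k-1}(y)/c\ge0,\qquad
\Delta=f_t(\bar x_{t-1},y)+cH-f_t(\bar x_{t-1},\bar x_t).
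\]
We claim that
\begin{equation}\label{eq:sharp}
\Delta\ge3\omega_j\|e\|_1 .
\end{equation}
Since $\bar x_t$ and the prox-center lie in $[0,1]^n$, moving from $\bar x_t$ to $y$ lowers the proximal term by at most $2\lambda_{t,k}\|e\|_1\le2\omega_j\|e\|_1$. Hence \eqref{eq:sharp} shows that $\bar x_t$ is the unique minimizer in Step 2).

Call block $i$ open if $b_{i,0}=1$, and closed otherwise. The pattern vanishes on closed blocks. Open blocks have $i\le j$, so that $\omega_i\ge\omega_j$. If $b_{i,s}=0$, then $e_{i,s}\ge0$. If $b_{i,s}=1$, we may apply \eqref{eq:model} to the earlier task $(i,Z_{i,s})$ of Lemma \ref{lem:order}(b). For that task, $\ell^t(y)=-\sum_{r\in Z_{i,s}}a^t_{i,r}e_{i,r}$ and $W^t\le na^t_{i,s}$. Thus, in an open block,
\begin{equation}\label{eq:hold}
\begin{aligned}
0\le-e_{i,0}&\le H,\\
-e_{i,s}&\le\frac{nH}{\omega_i}+\sum_{r\in Z_{i,s}\setminus\{s\}}\frac{a^t_{i,r}}{a^t_{i,s}}\,e_{i,r}\qquad(s\ge1,\ b_{i,s}=1).
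\end{aligned}
\end{equation}
All terms of the last sum are nonnegative.

Suppose first that $t\ge2$, and put $\theta=f_t(\bar x_{t-1},y)/c$. Since $f_t(\bar x_{t-1},\bar x_t)=0$, we have $\Delta=c(\theta+H)$. In a closed block, $0\le e_{i,s}\le\theta$. For a digit of an open block, $e_{i,s}\le\theta/\omega_i$, and then \eqref{eq:hold} gives $-e_{i,s}\le n(H+\theta)/\omega_i$. So every coordinate satisfies $\omega_j|e_{i,s}|\le n(H+\theta)$. Summing gives $\omega_j\|e\|_1\le n^2(H+\theta)=\Delta/9$, which proves \eqref{eq:sharp}.

Suppose now that $t=1$. A closed block contributes at least $3n\max_se_{i,s}\ge3\sum_s|e_{i,s}|$ to the change in $f_1$. In an open block, let $P_i$ and $N_i$ be the sums of the positive and negative parts of $e_{i,s}$ over the digits. Since $\sum_{s>r}4^{r-s}\le1/3$, summing \eqref{eq:hold} over the digits with $e_{i,s}<0$ gives
\[
N_i\le\frac{n_inH}{\omega_i}+\frac{P_i}3 .
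\]
Therefore $6\omega_i(P_i-N_i)\ge3\omega_i(P_i+N_i)-9n_inH$. The term $3n\max_sy_{i,s}$ decreases by at most $3nH$, and $3\omega_j|e_{i,0}|\le3H$. So an open block contributes at least
\[
3\omega_j\sum_{s\ge0}|e_{i,s}|-(9n_in+3n+3)H\ \ge\ 3\omega_j\sum_{s\ge0}|e_{i,s}|-9n(n_i+1)H .
\]
We add over the blocks and use $\sum_i9n(n_i+1)=c$ to obtain \eqref{eq:sharp}. This proves \eqref{eq:points}.

\smallskip
\emph{Backward pass.} We have $x_{T-1}^k=b$. The value of $\ell^{T-1}_{i,Z'}$ at $b$ is $1$ if $b$ vanishes on the support of $(i,Z')$, and it is at most $0$ otherwise. By Lemma \ref{lem:order}(c), the piece $\gamma_{j,Z}\ell^{T-1}_{j,Z}$ is the only active piece of $f_T$ at $b$. So it is the only possible cut $\cC_T^k$.

Let $2\le t\le T-1$ and suppose that $\cC_{t+1}^k$ is as in \eqref{eq:cuts}. We drop the subscripts $(j,Z)$ from $\ell^t$, $W^t$, and $w$. For any $x$ and $y$, put $\theta=f_t(x,y)/c$. Then $a^t_{j,s}y_{j,s}\le a^{t-1}_{j,s}x_{j,s}+a^t_{j,s}\theta/w$ for $s\in Z$, and so $\ell^t(y)\ge\ell^{t-1}(x)-W^t\theta/w$. Together with \eqref{eq:model}, this gives
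\begin{equation}\label{eq:affine}
\uQ_t^k(x)\ge\frac{cw}{W^t}\,\ell^{t-1}(x)\qquad(x\in\R^n).
\end{equation}

We show that equality holds for all $x\in\R^n$ near $\bar x_{t-1}$. Let $y$ agree with $\bar x_t$ outside $\{j\}\times Z$, and put
\[
y_{j,s}=\frac{a^{t-1}_{j,s}}{a^t_{j,s}}\,x_{j,s}+\frac{\ell^{t-1}(x)}{W^t}\qquad(s\in Z).
\]
These entries are close to $1/W^t$, hence positive, and $\ell^t(y)=0$. It follows that they are at most $1$, so $y\in[0,1]^n$. By Lemma \ref{lem:order}(a), all earlier cuts are nonpositive at $y$, and thus $\cQ_{t+1}^k(y)=0$.

Consider the terms of the maximum that defines $f_t(x,y)$. Those that compare $y_{j,s}$ with $x_{j,s}$ for $s\in Z$ equal $w\ell^{t-1}(x)/W^t$, which is positive at $x=\bar x_{t-1}$. All other terms are nonpositive at $x=\bar x_{t-1}$. By continuity, $f_t(x,y)=cw\ell^{t-1}(x)/W^t$ near that point. Hence \eqref{eq:affine} is an equality in a neighborhood of the trial point. The subgradient is unique, and \eqref{eq:cuts} follows.

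\smallskip
\emph{The costs.} For $k\le K$ we have $F(x^k)\ge\gamma_{j(k),Z(k)}>9n^2$. The trajectory \eqref{eq:points} built from the all-ones pattern has $f_t=0$ for $t\ge2$. Since $3J\le n$, its cost is at most $3nJ+6(4/3)^2\le n^2+11\le3n^2$. Hence $F(x^k)-v^*\ge6n^2$, and it remains to note that $LD=27n^3$.
\end{proof}

\begin{corollary}[Bounded and vanishing penalizations]\label{cor:small}
Let $T\ge3$. On problem \eqref{eq:countercosts}, the following holds for all prox-centers in $\cX_t$.
\begin{itemize}
\item[(i)] For $J=1$, the state dimension is $T$, and the affine pieces of the costs have integer coefficients of absolute value at most $36T^2$. If all $\lambda_{t,k}\le1$, then $F(x^k)-v^*\ge6T^2$ for all $k\le2^{T-1}$.
\item[(ii)] For any $J\ge1$, if all $\lambda_{t,k}\le k^{-2/(T-2)}$, then $F(x^k)-v^*\ge LD/(5n)$ for all $k\le2^{\sqrt n}$.
\end{itemize}
\end{corollary}

\begin{proof}
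In (i) we have $n=T$, $K=2^{T-1}$, and $\omega_1=1$. In (ii), an iteration with $j(k)=j$ satisfies $k\ge2^{(j-1)(T-2)}$, so $k^{-2/(T-2)}\le\omega_j$. Also $n\le J(n_J+1)\le(n_J-1)(n_J+1)$, and hence $K\ge2^{n_J}\ge2^{\sqrt n}$.
\end{proof}

\begin{remark}
Part (i) covers every schedule tested in \cite{glt}, and part (ii) covers $\lambda_{t,k}=1/k^2$ with only three stages. Multiplying the costs by a constant multiplies the admissible penalizations by the same constant. In scale-free terms, (i) allows all penalizations up to $L/(27T^2D)$, and the error is at least $LD/(5T)$. Thus the example does not rest on making the penalizations or the accuracy exponentially small relative to the data.
\end{remark}

\section{Conclusion}

For prox-centers built linearly from the trial points, the optimal dimension-free rate of DDP-REG on $\cP_T(L,D)$ is $K^{-1/(2T-2)}$. The previous trial point attains it when the penalizations are large. Under a fixed bound on the penalizations, no choice of prox-centers in the state sets gives a number of iterations that is polynomial in $T$, $n$, $L$, $D$, and $1/\varepsilon$.

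These results narrow the search proposed in \cite{glt}. A version of DDP-REG whose complexity is polynomial in $T$ and $LD/\varepsilon$ needs both prox-centers outside the span of the trial points and penalizations that exceed $L/(27T^2D)$ on some problems. Our lower bounds do not cover methods that also modify the backward pass. We leave open the factor of order $T^2$ between the two sides of Corollary \ref{cor:rate}, and the complexity under (S) with unrestricted penalizations when the dimension is polynomial in $T$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Proof of Theorem \ref{thm:upper}.} Put $K=m^{T-1}$, $r=D/(11m)$, and $\eta=4LD/\sqrt m$. By (H1), all approximations $\cQ_t^k$ are $L$-Lipschitz.

\smallskip
\emph{Step 1: the feasible sets move slowly.} If $x,x'\in\cX_{t-1}$ and $y\in X_t(x)$, then
\begin{equation}\label{eq:lipmap}
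\|y'-y\|\le\kappa\|x'-x\|\quad\text{for some }y'\in X_t(x').
\end{equation}
Indeed, for $x'\ne x$, let $x''=x'+\varepsilon_0(x'-x)/\|x'-x\|$, and pick $y''\in X_t(x'')$ by (H0)-(c). We have $x'=(1-\alpha)x+\alpha x''$ with $\alpha=\|x'-x\|/(\varepsilon_0+\|x'-x\|)$. By convexity, $y'=(1-\alpha)y+\alpha y''$ lies in $X_t(x')$, and $\|y'-y\|\le\alpha D$.

\smallskip
\emph{Step 2: frozen stages.} Call a stage $t<T$ frozen at iteration $k\ge2$ if $m^{T-1-t}$ does not divide $k-1$. All earlier stages are then frozen too. Let $\rho_s=\|x_s^k-x_s^{k-1}\|$, so that $\rho_0=0$. For $1\le s\le t$, \eqref{eq:lipmap} gives a point of $X_s(x_{s-1}^k)$ within $\kappa\rho_{s-1}$ of the prox-center $x_s^{k-1}$. Comparing it with the minimizer $x_s^k$, we get
\[
\Lambda\rho_s^2\le\Lambda\kappa^2\rho_{s-1}^2+2LD .
\]
Hence $\rho_s\le\kappa\rho_{s-1}+\sqrt{2LD/\Lambda}$, and
\[
\rho_t\le T\kappa^{T-1}\sqrt{2LD/\Lambda}\le\frac r{\kappa K}.
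\]

A \emph{$t$-block} is a set of $m^{T-t}$ consecutive iterations in $\{1,\dots,K\}$ that ends at a multiple of $m^{T-t}$. For $t\ge2$, stage $t-1$ is frozen at all iterations of a $t$-block except the first. So the points $x_{t-1}^k$ of a $t$-block are within $r/\kappa$ of one another. This is also true for $t=1$.

\smallskip
\emph{Step 3: the average cost over a block.} We show by backward induction on $t$ that every $t$-block $B$, with last iteration $q$, satisfies
\begin{equation}\label{eq:block}
\frac1{|B|}\sum_{k\in B}\sum_{s=t}^Tf_s(x_{s-1}^k,x_s^k)\le\uQ_t^q(x_{t-1}^q)+(T-t)\eta .
\end{equation}
For $t=T$, the block is a single iteration, and equality holds because $\lambda_{T,q}=0$.

Let $t<T$, and split $B$ into consecutive $(t+1)$-blocks $B_1,\dots,B_m$. Let $y_i$ and $y_i'$ be the stage-$t$ trial points at the first and last iterations of $B_i$. Let $\Phi_i$ be the approximation of $\cQ_{t+1}$ at the end of $B_i$. Put $x=x_{t-1}^q$, $\phi=f_t(x,\cdot)$, and $v=\uQ_t^q(x)$. Choose $u\in X_t(x)$ with $\phi(u)+\Phi_m(u)=v$.

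The cut added at the last iteration $q_i$ of $B_i$ gives $\uQ_{t+1}^{q_i}(y_i')\le\Phi_i(y_i')\le\Phi_i(y_i)+Lr$. Also, $f_t(x_{t-1}^k,x_t^k)\le\phi(y_i)+2Lr$ for $k\in B_i$. By the induction hypothesis, the left-hand side of \eqref{eq:block} is at most
\begin{equation}\label{eq:reduce}
\frac1m\sum_{i=1}^m\big[\phi(y_i)+\Phi_i(y_i)\big]+3Lr+(T-t-1)\eta .
\end{equation}

Let $i<m$. At the first iteration of $B_{i+1}$, stage $t$ uses the penalization $\lambda$, the prox-center $y_i'$, and the approximation $\Phi_i$. Its incoming state $x'$ is within $r/\kappa$ of $x$. By \eqref{eq:lipmap}, some $u'\in X_t(x')$ is within $r$ of $u$. Strong convexity of the forward problem gives
\begin{multline*}
f_t(x',y_{i+1})+\Phi_i(y_{i+1})+\lambda\|y_{i+1}-y_i'\|^2+\lambda\|u'-y_{i+1}\|^2\\
\le f_t(x',u')+\Phi_i(u')+\lambda\|u'-y_i'\|^2 .
\end{multline*}
Replacing $(x',u',y_i')$ by $(x,u,y_i)$ introduces an error of at most $4Lr+8\lambda Dr\le8Lr\sqrt m$. We also have $\Phi_i\le\Phi_m$ and
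\[
\Phi_i(y_i)\le\Phi_i(y_{i+1})+L\|y_{i+1}-y_i\|\le\Phi_i(y_{i+1})+\lambda\|y_{i+1}-y_i\|^2+\frac{L^2}{4\lambda}.
\]
Therefore
\[
\phi(y_{i+1})+\Phi_i(y_i)\le v+\lambda\|u-y_i\|^2-\lambda\|u-y_{i+1}\|^2+\frac{L^2}{4\lambda}+8Lr\sqrt m .
\]
We sum over $i=1,\dots,m-1$ and add the inequality $\phi(y_1)+\Phi_m(y_m)\le v+2LD$. This yields
\begin{align*}
\frac1m\sum_{i=1}^m\big[\phi(y_i)+\Phi_i(y_i)\big]
&\le v+\frac{2LD}m+\frac{\lambda D^2}m+\frac{L^2}{4\lambda}+8Lr\sqrt m\\
&\le v+\frac{3LD}{\sqrt m}+8Lr\sqrt m .
\end{align*}
Since $3Lr+8Lr\sqrt m\le11Lr\sqrt m=LD/\sqrt m$, expression \eqref{eq:reduce} is at most $v+(T-t)\eta$. This proves \eqref{eq:block}.

For $t=1$, \eqref{eq:block} reads $\frac1K\sum_{k=1}^KF(x^k)\le\uQ_1^K(x_0)+(T-1)\eta$, and the theorem follows.\hfill$\square$

\end{document}
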